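# STRONG CONVERGENCE OF PROJECTION ALGORITHMS WITHOUT ANCHORING UNDER FINITELY MANY CONVEX POLYNOMIAL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection algorithms in Hilbert space converge in general only weakly, and an anchor term is commonly added to obtain strong convergence. We prove that no anchor is needed for sets of *finite type*, a class that contains every nonempty set defined by finitely many continuous convex polynomial inequalities. For such sets, and with the usual parameter ranges, the cyclic projection method and the projected Landweber iteration converge strongly whenever the problem has a solution. So does the Takahashi–Toyoda scheme, when the constraint set is of finite type, the inverse-strongly monotone mapping is the gradient of a function of finite type, and the nonexpansive mapping is a product of proximal mappings of such functions. No compactness, symmetry, constraint qualification or error bound is assumed. We also show that strong convergence can fail for least squares under one second-order cone constraint, and for a linear inverse-strongly monotone mapping on a half-space.

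*Mathematics Subject Classification*: 47H05, 47H09, 47J25, 65J20.

*Key words and phrases*: Metric projection, Strong convergence, Convex polynomial, Variational inequality, Constrained pseudoinverse, Cyclic projections.

## 1. Introduction

Let $H$ be a real Hilbert space and let $P_C$ be the metric projection onto a nonempty closed convex set $C\subset H$. A mapping $S$ is *nonexpansive* when $\|Sx-Sy\|\le\|x-y\|$ throughout its domain, and $F(S)$ stands for its fixed point set. Given $\alpha>0$, a mapping $A$ is *$\alpha$-inverse-strongly monotone* on a set $E$ when
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in E.$$
We write $VI(C,A)$ for the set of all $x^*\in C$ with
$$\langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

Takahashi and Toyoda [25] approximated a point of $F(S)\cap VI(C,A)$ by the scheme
$$x_{n+1}=\beta_nx_n+(1-\beta_n)SP_C(x_n-\lambda_nAx_n),\quad n\ge0,\tag{1.2}$$
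and proved weak convergence. Iiduka and Takahashi [20] obtained strong convergence by adding an anchor. Yao, Liou and Chen [27] asked for a strongly convergent algorithm built on (1.2). Their answer was the anchored scheme
$$x_{n+1}=\beta_nx_n+(1-\beta_n)SP_C[\alpha_nu+(1-\alpha_n)(x_n-\lambda_nAx_n)],\tag{1.3}$$
in which $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

The motivating example in [27] is the constrained pseudoinverse $R_C^\dagger(b)$ of a bounded linear operator $R$, that is, the minimum-norm minimizer of $\|Rx-b\|$ over $C$. For this problem the simplest form of (1.2) is the projected Landweber iteration [15]
$$x_{n+1}=P_C\big(x_n-\lambda R^*(Rx_n-b)\big).\tag{1.4}$$
If $C=H$, a minimizer exists and $0<\lambda<2/\|R\|^2$, then (1.4) converges strongly with no anchor, however ill-posed the problem is. This suggests the following question.

**Question 1.1.** Is the anchor needed for strong convergence when the constraints consist of finitely many linear, convex quadratic or, more generally, convex polynomial inequalities?

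Some restriction on the data is necessary. Strong convergence can fail for subgradient flows (Baillon [1]), for the proximal point algorithm (Güler [17]) and for alternating projections (Hundal [19]). It can also fail for (1.4); see [14, Section 8.4.1]. Recent counterexamples are due to Bauschke and Tung [6, 7].

Most positive results are of two kinds. The first kind uses linearity or symmetry about a solution. It includes the theorems of von Neumann [23], Halperin [18] and Sakai [24] on subspaces, and the results on even functions and odd mappings in [12, 2]. The second kind uses compactness, interior points, uniform convexity or an error bound; see [16, 3, 4]. In $\mathbb R^n$, Borwein, Li and Yao [8] used error bounds to obtain rates for cyclic projections onto sets defined by convex polynomials. There are also special results for lattice cones [3, 9].

These results do not answer Question 1.1. Inequality constraints destroy symmetry, and in infinite dimensions error bounds fail already for two subspaces whose sum is not closed.

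Our first aim is to show that the anchor is not needed. We introduce sets and functions of *finite type*, which include those described by finitely many continuous convex polynomials. Theorem 3.2 proves that (1.2) itself converges strongly when a common solution exists, $C$ is of finite type, $A$ is the gradient of a function of finite type, and $S$ is a product of proximal mappings of such functions. To our knowledge this is new even for (1.4) on a general polyhedron.

Our second aim is to treat two classical algorithms by the same method. Theorem 3.5 extends the theorems of von Neumann, Halperin and Sakai from subspaces to sets of finite type with a common point. Theorem 3.7 proves strong convergence of the proximal point algorithm for every function of finite type that has a minimizer.

Our third aim is to test the hypotheses. Theorem 3.10 shows that a convex set defined by one linear and one *nonconvex* quadratic inequality can destroy strong convergence of (1.4). Theorem 3.11 shows that the gradient assumption cannot simply be omitted, even when $A$ is linear and $C$ is a half-space.

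**Remark 1.2.** The proof has two ingredients. Lemma 2.4 shows that the slacks of a set of finite type have an approximate nonnegative factorization of finite size. For polytopes, exact factorizations of this kind are the subject of Yannakakis [26]. Lemma 2.5 shows that such a factorization bounds the squared displacement of a sequence by the sum of its errors. Inequalities of this form are known for products of linear projections [24, 21]. The induction on colours in Lemma 2.5 is in the spirit of Brown's lemma [11], and the use of times with smallest error in Lemma 2.6 is related to Sakai's argument. The two counterexamples use the idea of turning an orbit slowly through infinitely many directions, as in [1, 19].

## 2. Preliminaries

The normal cone of $C$ at $u\in C$ is
$$N_Cu=\{v\in H:\langle v,u-u'\rangle\ge0,\ \forall u'\in C\}.$$
For a proper lower semicontinuous convex function $g$, we write $\partial g$ for its subdifferential and $\operatorname{prox}_g=(I+\partial g)^{-1}$. The following facts are standard; see [5].

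(i) The mapping $\operatorname{prox}_g$ is nonexpansive. If $g$ is the indicator function of $C$, then $\partial g=N_C$ and $\operatorname{prox}_g=P_C$.

(ii) A point $x^*\in C$ belongs to $VI(C,A)$ if and only if $-Ax^*\in N_Cx^*$.

(iii) Let $A$ be $\alpha$-inverse-strongly monotone on $H$ and let $0<\lambda<2\alpha$. Then $T=P_C(I-\lambda A)$ is nonexpansive and $F(T)=VI(C,A)$. If this set is nonempty, every orbit of $T$ converges weakly to one of its points.

(iv) If $C$ is a cone, then $\langle P_Cx,y\rangle\ge\langle x,y\rangle$ for all $y\in C$. Moreover,
$$\|P_Cx\|=\big(\|x\|^2-d(x,C)^2\big)^{1/2}=\max\{\langle x,y\rangle:y\in C,\ \|y\|\le1\}.$$

For $\mu,y\in\mathbb R^m_+$ we put $\mu\cdot y=\sum_j\mu(j)y(j)$, which is $0$ when $m=0$. A *continuous polynomial* on a Hilbert space is a finite sum of functions $x\mapsto L_k(x,\dots,x)$, where $L_k$ is a bounded $k$-linear form and $k\ge0$.

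**Definition 2.1.** Let $p$ be a continuous, Gâteaux differentiable, convex function on a real Hilbert space $X$, and put
$$D_p(x,z)=p(x)-p(z)-\langle\nabla p(z),x-z\rangle\ge0.$$
We call $p$ *balanced* if there is $t\in(0,1)$ such that, for both signs,
$$D_p(z\pm tx,z)\le\frac t2D_p(z+x,z),\quad\forall x,z\in X.\tag{2.1}$$
A set $\{x\in X:p_1(x)\le0,\dots,p_m(x)\le0\}$ with balanced $p_i$ is called *basic*. A nonempty closed convex subset of $H$ is of *finite type* if it is the image of a basic set under a bounded linear operator. A proper lower semicontinuous convex function on $H$ is of *finite type* if its epigraph in $H\times\mathbb R$ is of finite type.

By convexity, (2.1) remains true when $t$ is decreased. Thus finitely many balanced functions have a common $t$. Sums of balanced functions, and their compositions with continuous affine mappings, are balanced.

**Lemma 2.2.** *Every continuous convex polynomial is balanced, with $t$ depending only on its degree. The function $x\mapsto\|Bx-b\|_{L^q}^q$ is balanced whenever $1<q<\infty$, $B:X\to L^q$ is bounded and linear, and $b\in L^q$.*

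*Proof.* Let $p$ be a convex polynomial of degree at most $d$. Then $\varphi(s)=D_p(z+sx,z)$ has the form $\sum_{k=2}^dc_ks^k$, and $0\le\varphi\le\varphi(1)$ on $[0,1]$. All norms on the real polynomials of degree at most $d$ are equivalent, so $\sum|c_k|\le\kappa_d\varphi(1)$ for a constant $\kappa_d\ge1$. Hence $\varphi(\pm t)\le\kappa_dt^2\varphi(1)$, and we take $t=1/(2\kappa_d)$.

For $\psi(s)=|s|^q$, consider the quotient
$$\frac{D_\psi(\zeta+\xi,\zeta)}{\xi^2(|\zeta|+|\xi|)^{q-2}},\qquad\xi\ne0.$$
It is unchanged when $(\zeta,\xi)$ is multiplied by a nonzero number, and it equals $1$ when $\zeta=0$. For $\zeta=1$ it is positive and continuous, with positive finite limits as $\xi\to0$ and as $|\xi|\to\infty$. It therefore lies between two positive constants. It follows that
$$D_\psi(\zeta\pm t\xi,\zeta)\le\kappa\,t^{\min\{2,q\}}D_\psi(\zeta+\xi,\zeta),\quad 0<t<1,$$
with $\kappa$ depending only on $q$. Choose $t$ small and integrate. ∎

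**Remark 2.3.** Nonempty polyhedra and nonempty sets $\{x:\|Bx-b\|\le\rho\}$, with a Hilbert norm or an $L^q$ norm, $1<q<\infty$, are of finite type. So is every closed affine subspace $V$, because $d(\cdot,V)^2$ is a convex polynomial.

The class is stable under products and nonempty finite intersections. Indeed, if $\widehat C_1,\widehat C_2$ are basic, then $L_1\widehat C_1\cap L_2\widehat C_2$ is a linear image of the basic set
$$\{(w_1,w_2)\in\widehat C_1\times\widehat C_2:\|L_1w_1-L_2w_2\|^2\le0\}.$$

Balanced functions, their finite maxima, and indicator functions of sets of finite type are functions of finite type. If $Q=L\widehat Q$ is of finite type and $R$ is bounded and linear, then $x\mapsto\frac12d(Rx,Q)^2$ is of finite type. Its epigraph is a linear image of
$$\{(x,s,w):w\in\widehat Q,\ \tfrac12\|Rx-Lw\|^2-s\le0\}.$$

The next lemma is the only property of finite type that we use.

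**Lemma 2.4.** *Let $C$ be of finite type, described by $m$ balanced functions with common constant $t$. Put $K=1+1/t$ and fix $z\in C$. There is a mapping $y:C\to\mathbb R^m_+$ with the following property. For every $u\in C$ and $v\in N_Cu$ there is $\mu\in\mathbb R^m_+$ such that*
$$\big|\langle v,u-u'\rangle-\mu\cdot y(u')\big|\le\tfrac12\,\mu\cdot y(u')+K\langle v,u-z\rangle,\quad\forall u'\in C.\tag{2.2}$$

*Proof.* If $C=L\widehat C$, choose a preimage $\hat u\in\widehat C$ of each $u\in C$. Then $v\in N_Cu$ implies $L^*v\in N_{\widehat C}\hat u$, and (2.2) for $\widehat C$ gives (2.2) for $C$. So we may assume that $C=\{x:p_i(x)\le0,\ 1\le i\le m\}$.

We first obtain multipliers. Let $J$ be the set of indices $i$ for which $p_i$ vanishes identically on $C$. By averaging finitely many points, we find $\bar x\in C$ with $p_i(\bar x)<0$ for all $i\notin J$. Put
$$V=\{x:p_i(x)\le0,\ \forall i\in J\}.$$
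If $x\in V$, then $(1-\theta)\bar x+\theta x\in C$ for small $\theta>0$. For $i\in J$ this gives
$$0=p_i((1-\theta)\bar x+\theta x)\le\theta p_i(x)\le0.$$
Thus $p_i=0$ on $V$ for all $i\in J$.

Let $x,x'\in V$ and $i\in J$. Since $p_i$ vanishes on the segment joining these points, we have $\langle\nabla p_i(x'),x-x'\rangle=0$ and $D_{p_i}(x,x')=0$. By (2.1), $p_i(x'-t(x-x'))=0$. Hence every segment in $V$ can be prolonged within $V$, at either end, by the fixed proportion $t$. It follows that $V$ is a closed affine subspace.

The constraints with $i\notin J$ satisfy Slater's condition on $V$, and $u$ maximizes $\langle v,\cdot\rangle$ over $C$. The Kuhn–Tucker theorem gives $\mu\in\mathbb R^m_+$, with $\mu(i)=0$ for $i\in J$, such that $\mu(i)p_i(u)=0$ for all $i$ and
$$\langle v,u-x\rangle=\sum_i\mu(i)\langle\nabla p_i(u),u-x\rangle,\quad\forall x\in V.\tag{2.3}$$

For $u'\in C$, define the coordinates of $y(u')$ by
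$$y_i(u')=-p_i(z)-\langle\nabla p_i(z),u'-z\rangle=D_{p_i}(u',z)-p_i(u').$$
Then $y_i(u')\ge D_{p_i}(u',z)\ge0$. Fix $i$ with $p_i(u)=0$, and write $p=p_i$ and $\gamma=\nabla p(u)-\nabla p(z)$. We have
$$\langle\nabla p(u),u-z\rangle=D_p(z,u)-p(z)\ge D_p(z,u),$$
$$\langle\nabla p(u),u-u'\rangle=y_i(u')+D_p(z,u)-\langle\gamma,u'-z\rangle.$$
For every $w$,
$$\langle\gamma,w\rangle=D_p(z+w,z)+D_p(z,u)-D_p(z+w,u)\le D_p(z+w,z)+D_p(z,u).$$
Taking $w=\pm t(u'-z)$ and using (2.1), we get
$$|\langle\gamma,u'-z\rangle|\le\tfrac12y_i(u')+t^{-1}D_p(z,u).$$
Consequently,
$$\big|\langle\nabla p(u),u-u'\rangle-y_i(u')\big|\le\tfrac12y_i(u')+K\langle\nabla p(u),u-z\rangle.$$
Multiply by $\mu(i)$, sum over $i$, and apply (2.3) with $x=u'$ and with $x=z$. ∎

We say that points $x_0,\dots,x_N$ form an *$m$-chain with errors* $\varepsilon_0,\dots,\varepsilon_{N-1}$ if there are vectors $\mu_k,y_l\in\mathbb R^m_+$ such that, for $0\le k<l\le N$,
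$$\|x_{k+1}-x_k\|^2\le\varepsilon_k,\tag{2.4}$$
$$\mu_k\cdot y_l-\varepsilon_k\le\|x_k-x_l\|^2-\|x_{k+1}-x_l\|^2\le3\mu_k\cdot y_l+\varepsilon_k.\tag{2.5}$$
The choice $l=k+1$ shows that every $m$-chain satisfies
$$\mu_k\cdot y_{k+1}\le2\varepsilon_k.\tag{2.6}$$

**Lemma 2.5.** *There is a constant $\Gamma_m$, depending only on $m$, such that every $m$-chain satisfies*
$$\|x_N-x_0\|^2\le\Gamma_m\sum_{k=0}^{N-1}\varepsilon_k.$$

*Proof.* Write $e(k,l)=\varepsilon_k+\dots+\varepsilon_{l-1}$. For $m=0$, summing (2.5) with $l=N$ gives the assertion with $\Gamma_0=1$. Let $m\ge1$, assume the assertion for $m-1$, and put
$$\Lambda=(1+120m)\Gamma_{m-1},\qquad\Gamma_m=25(3\Lambda)^m.$$
Let $\rho=\|x_N-x_0\|$. Since $\Gamma_m\ge400$, we may assume that $\rho^2>400e(0,N)$. Every step then has length less than $\rho/20$.

*Step 1. Colouring the end of the chain.* Let $q$ be the least index such that $\|x_l-x_N\|\le\rho/4$ for all $q\le l\le N$. Then $q\ge1$ and $\|x_{q-1}-x_N\|>\rho/4$, so
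$$\|x_q-x_N\|\ge\rho/5.\tag{2.7}$$
For $q\le l\le N$ we have $3\rho/4\le\|x_0-x_l\|\le5\rho/4$ and $\|x_q-x_l\|\le\rho/2$. Hence
$$\tfrac5{16}\rho^2\le\|x_0-x_l\|^2-\|x_q-x_l\|^2\le\tfrac{25}{16}\rho^2.$$
Put $\bar\mu=\mu_0+\dots+\mu_{q-1}$. Summing (2.5) over $k<q$ yields
$$\rho^2/10\le\bar\mu\cdot y_l\le2\rho^2,\qquad q\le l\le N.$$
Give each such $l$ one colour $j\in\{1,\dots,m\}$ for which $\bar\mu(j)y_l(j)\ge\rho^2/(10m)$. If $l$ and $l'$ both have colour $j$, then
$$y_l(j)\le20m\,y_{l'}(j).\tag{2.8}$$

*Step 2. One colour.* Let $k_1<\dots<k_r$ have the same colour $j$. Suppose that $B\ge1$ and
$$\|x_{k_{i+1}}-x_{k_i}\|^2\le Be(k_i,k_{i+1}),\qquad1\le i<r.$$
We claim that
$$\|x_{k_r}-x_{k_1}\|^2\le\Lambda Be(k_1,k_r).\tag{2.9}$$
Summing (2.5) between consecutive selected indices shows that $x_{k_1},\dots,x_{k_r}$ form an $m$-chain, with
$$\mu_i'=\sum_{k_i\le k<k_{i+1}}\mu_k,\qquad y_i'=y_{k_i},\qquad\varepsilon_i'=Be(k_i,k_{i+1}).$$
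By (2.8), and by (2.6) for this new chain,
$$\mu_i'(j)y_l'(j)\le20m\,\mu_i'(j)y_{i+1}'(j)\le40m\,\varepsilon_i'.$$
Deleting the $j$th coordinate therefore leaves an $(m-1)$-chain with errors $(1+120m)\varepsilon_i'$. The induction hypothesis gives (2.9).

*Step 3. Several colours.* We show by induction on $s$ that
$$\|x_l-x_k\|^2\le(3\Lambda)^se(k,l)\tag{2.10}$$
whenever $q\le k<l\le N$ and at most $s$ colours occur strictly between $k$ and $l$.

If $l=k+1$, this follows from (2.4), which settles $s=0$. Otherwise choose a colour that occurs, and list all its occurrences $k_1<\dots<k_r$ strictly between $k$ and $l$. At most $s-1$ colours occur strictly between consecutive members of $k,k_1,\dots,k_r,l$. Thus Step 2 applies with $B=(3\Lambda)^{s-1}$, and
$$\begin{aligned}\|x_l-x_k\|^2&\le3\big(\|x_{k_1}-x_k\|^2+\|x_{k_r}-x_{k_1}\|^2+\|x_l-x_{k_r}\|^2\big)\\&\le3\Lambda Be(k,l).\end{aligned}$$
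This proves (2.10).

Finally, (2.7) and (2.10) with $s=m$ give $\rho^2\le25(3\Lambda)^me(0,N)$. ∎

We call a sequence $\{v_n\}$ *adapted* to a sequence $\{x_n\}$ if there are an integer $m\ge0$, vectors $\mu_n,y_n\in\mathbb R^m_+$ and a summable sequence $\{\varepsilon_n\}$ such that $\|v_n\|^2\le\varepsilon_n$ and
$$\big|\langle v_k,x_l-x_k\rangle-\mu_k\cdot y_l\big|\le\tfrac12\mu_k\cdot y_l+\varepsilon_k+\varepsilon_l,\quad\forall k,l\ge0.\tag{2.11}$$
Two rules follow from the definition.

(R1) If $\{v_n\}$ and $\{v_n'\}$ are adapted to $\{x_n\}$, so is $\{\theta_nv_n+\theta_n'v_n'\}$ for all bounded nonnegative sequences $\{\theta_n\}$ and $\{\theta_n'\}$. For this, use the vectors $(\theta_k\mu_k,\theta_k'\mu_k')$ and $(y_l,y_l')$.

(R2) If $\{v_n\}$ is adapted to $\{x_n\}$, then it is adapted to $\{x_n+c+\eta_n\}$ whenever $c\in H$ and $\sum\|\eta_n\|^2<\infty$. Indeed,
$$|\langle v_k,\eta_l-\eta_k\rangle|\le\|v_k\|^2+\|\eta_k\|^2+\|\eta_l\|^2.$$

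**Lemma 2.6.** *If $\{x_{n+1}-x_n\}$ is adapted to $\{x_n\}$, then $\{x_n\}$ converges strongly.*

*Proof.* Put $v_n=x_{n+1}-x_n$. We may assume that every $\varepsilon_n$ is positive. Let $n_0=0$, and let $n_{j+1}$ be the first $n>n_j$ with $\varepsilon_n<\varepsilon_{n_j}$. Then $\varepsilon_{n_j}\le\varepsilon_k$ for all $k<n_{j+1}$. We have
$$\|x_k-x_l\|^2-\|x_{k+1}-x_l\|^2=2\langle v_k,x_l-x_k\rangle-\|v_k\|^2.$$
For $l=n_j$ and every $k<n_{j+1}$, inequality (2.11) therefore gives
$$\mu_k\cdot y_l-5\varepsilon_k\le\|x_k-x_l\|^2-\|x_{k+1}-x_l\|^2\le3\mu_k\cdot y_l+5\varepsilon_k.\tag{2.12}$$

Put $E_j=5\sum_{n_j\le k<n_{j+1}}\varepsilon_k$. Summing the left inequality from $k=n_j$ to $n-1$, we obtain
$$\|x_n-x_{n_j}\|^2\le E_j,\qquad n_j\le n\le n_{j+1}.\tag{2.13}$$
Now sum (2.12) over $n_i\le k<n_{i+1}$ for $i<j$. Together with (2.13), this shows that every finite run of consecutive terms of $\{x_{n_j}\}$ is an $m$-chain with errors $E_j$. By Lemma 2.5,
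$$\|x_{n_j}-x_{n_i}\|^2\le\Gamma_m(E_i+\dots+E_{j-1}),\qquad i<j.$$
Since $\sum E_j<\infty$, the subsequence is Cauchy. By (2.13), the whole sequence converges. ∎

**Lemma 2.7.** *Let $g$ be a function of finite type, and let $\bar v\in\partial g(\bar u)$ and $v_n\in\partial g(u_n)$. If*
$$\sum_n\|v_n-\bar v\|^2<\infty\quad\text{and}\quad\sum_n\langle v_n-\bar v,u_n-\bar u\rangle<\infty,$$
*then $\{\bar v-v_n\}$ is adapted to $\{u_n\}$.*

*Proof.* The numbers
$$a_n=g(\bar u)-g(u_n)-\langle v_n,\bar u-u_n\rangle,\qquad b_n=g(u_n)-g(\bar u)-\langle\bar v,u_n-\bar u\rangle$$
are nonnegative, and $a_n+b_n=\langle v_n-\bar v,u_n-\bar u\rangle$. So both sequences are summable. Put
$$s_{kl}=g(u_l)-g(u_k)-\langle v_k,u_l-u_k\rangle.$$
The vector $(v_k,-1)$ is normal to the epigraph of $g$ at $(u_k,g(u_k))$. Lemma 2.4, with base point $(\bar u,g(\bar u))$, gives vectors $\mu_k$ and $y_l=y(u_l,g(u_l))$ such that
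$$|s_{kl}-\mu_k\cdot y_l|\le\tfrac12\mu_k\cdot y_l+Ka_k.$$
Since $\langle\bar v-v_k,u_l-u_k\rangle=s_{kl}+b_k-b_l$, we may take $\varepsilon_n=Ka_n+b_n+\|v_n-\bar v\|^2$. ∎

## 3. Main Results

We begin with the scheme (1.2), under the following assumptions.

(a) The set $C\subset H$ is of finite type, and $S=\operatorname{prox}_{g_r}\cdots\operatorname{prox}_{g_1}$, where $g_1,\dots,g_r$ are of finite type. The case $r=0$, in which $S=I$, is allowed.

(b) The function $f:H\to\mathbb R$ is Gâteaux differentiable and of finite type. Its gradient $A=\nabla f$ is $\alpha$-inverse-strongly monotone on a convex set $E\supset C\cup S(C)$, and $F(S)\cap VI(C,A)\ne\emptyset$.

(c) The parameters satisfy $0\le\beta_n\le\beta<1$ and $0<\lambda_-\le\lambda_n\le\lambda_+<2\alpha$.

When $S$ maps $C$ into itself, as in [25, 27], one can take $E=C$.

**Algorithm 3.1.** Starting from any $x_0\in E$, compute
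$$x_{n+1}=\beta_nx_n+(1-\beta_n)SP_C(x_n-\lambda_nAx_n),\quad n\ge0.\tag{3.1}$$

**Theorem 3.2.** *Under* (a)–(c), *the sequence* (3.1) *converges strongly to a point of $F(S)\cap VI(C,A)$.*

*Proof.* All iterates lie in $E$. Fix $z\in F(S)\cap VI(C,A)$. Put
$$u_n^0=P_C(x_n-\lambda_nAx_n),\qquad z^0=z,$$
and, for $1\le i\le r$,
$$u_n^i=\operatorname{prox}_{g_i}u_n^{i-1},\qquad z^i=\operatorname{prox}_{g_i}z^{i-1}.$$
Then $u_n^r=Su_n^0$ and $z^r=z$. Let $g_0$ be the indicator function of $C$, and define
$$v_n^0=\frac{x_n-u_n^0}{\lambda_n}-Ax_n,\qquad\bar v^0=-Az,$$
$$v_n^i=u_n^{i-1}-u_n^i,\qquad\bar v^i=z^{i-1}-z^i\qquad(1\le i\le r).$$
We have $v_n^i\in\partial g_i(u_n^i)$ and $\bar v^i\in\partial g_i(z^i)$ for $0\le i\le r$. With $w_n=Ax_n-Az$ and $w_n^i=v_n^i-\bar v^i$, the definitions give
$$\begin{aligned}x_n-z-\lambda_nw_n&=(u_n^0-z^0)+\lambda_nw_n^0,\\u_n^{i-1}-z^{i-1}&=(u_n^i-z^i)+w_n^i\qquad(1\le i\le r).\end{aligned}\tag{3.2}$$

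Take squared norms in (3.2) and use $\alpha\|w_n\|^2\le\langle w_n,x_n-z\rangle$. This yields $\|u_n^r-z\|^2\le\|x_n-z\|^2-\Delta_n$, where
$$\begin{aligned}\Delta_n={}&\lambda_n\Big(2-\frac{\lambda_n}\alpha\Big)\langle w_n,x_n-z\rangle+\lambda_n^2\|w_n^0\|^2+2\lambda_n\langle w_n^0,u_n^0-z^0\rangle\\&+\sum_{i=1}^r\big(\|w_n^i\|^2+2\langle w_n^i,u_n^i-z^i\rangle\big).\end{aligned}$$
Every term is nonnegative by monotonicity. By convexity of the squared norm,
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-(1-\beta)\Delta_n.$$
Hence $\sum\Delta_n<\infty$. By (c), each of the sequences
$$\|w_n\|^2,\quad\langle w_n,x_n-z\rangle,\quad\|w_n^i\|^2,\quad\langle w_n^i,u_n^i-z^i\rangle$$
is summable. Lemma 2.7 shows that $\{-w_n\}$ is adapted to $\{x_n\}$ and that $\{-w_n^i\}$ is adapted to $\{u_n^i\}$.

By (3.2),
$$(x_n-z)-(u_n^i-z^i)=\lambda_n(w_n+w_n^0)+\sum_{j=1}^iw_n^j,\tag{3.3}$$
and the right side is square summable in $n$. By (R2), every $\{-w_n^i\}$ is therefore adapted to $\{x_n\}$. Since
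$$x_{n+1}-x_n=-(1-\beta_n)\Big[\lambda_n(w_n+w_n^0)+\sum_{i=1}^rw_n^i\Big],$$
rule (R1) and Lemma 2.6 show that $\{x_n\}$ converges strongly to some $x^*$.

By (3.3), both $u_n^0$ and $Su_n^0=u_n^r$ converge to $x^*$. Thus $x^*\in C\cap F(S)$. The mapping $A$ is Lipschitz continuous on $E$, so $v_n^0\to-Ax^*$. Passing to the limit in $v_n^0\in N_Cu_n^0$ gives $-Ax^*\in N_Cx^*$, that is, $x^*\in VI(C,A)$. ∎

**Remark 3.3.** If $C$ is bounded, then the gradient of every continuous convex polynomial $f$ has the monotonicity property required in (b). Take $E$ to be the convex hull of $C\cup S(C)$, which is bounded. Let $L>0$ be a Lipschitz constant of $\nabla f$ on the closed $(\operatorname{diam}E)$-neighbourhood of $E$. For $x,y\in E$, the descent inequality gives
$$0\le D_f\big(x-L^{-1}(Ax-Ay),y\big)\le D_f(x,y)-\frac1{2L}\|Ax-Ay\|^2.$$
Adding the same inequality with $x$ and $y$ exchanged, we see that $\alpha=1/L$ works.

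We turn to the feasibility problem for sets $C_1,\dots,C_r$. A sequence $i(n)\in\{1,\dots,r\}$ is *quasi-periodic* if, for some $M$, every index occurs among any $M$ consecutive terms.

**Algorithm 3.4.** Let $\{i(n)\}$ be quasi-periodic and let $0<\theta\le\theta_n\le2-\theta$. Starting from any $x_0\in H$, compute
$$x_{n+1}=x_n+\theta_n\big(P_{C_{i(n)}}x_n-x_n\big),\quad n\ge0.\tag{3.4}$$

**Theorem 3.5.** *If $C_1,\dots,C_r$ are of finite type and have a common point, then the sequence* (3.4) *converges strongly to a point of $\bigcap_iC_i$.*

*Proof.* Fix a common point $z$. Put $u_n=P_{C_{i(n)}}x_n$ and $v_n=x_n-u_n$. Then
$$\|x_{n+1}-z\|^2=\|x_n-z\|^2-2\theta_n\langle v_n,u_n-z\rangle-\theta_n(2-\theta_n)\|v_n\|^2.$$
Hence the nonnegative sequences $\|v_n\|^2$ and $\langle v_n,u_n-z\rangle$ are summable.

Fix $1\le i\le r$ and $0\le s<M$. If $i(kM+s)=i$, put
$$(u_k^{i,s},v_k^{i,s})=(u_{kM+s},v_{kM+s}).$$
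Otherwise choose $n\in[kM,(k+1)M)$ with $i(n)=i$, and put $(u_k^{i,s},v_k^{i,s})=(u_n,0)$. In both cases $v_k^{i,s}\in N_{C_i}u_k^{i,s}$. Lemma 2.7, with $\bar u=z$ and $\bar v=0$, shows that $\{-v_k^{i,s}\}_k$ is adapted to $\{u_k^{i,s}\}_k$. We also have
$$\|u_k^{i,s}-x_{kM}\|\le2\sum_{kM\le n<(k+1)M}\|v_n\|,$$
and the right side is square summable in $k$. By (R2), $\{-v_k^{i,s}\}_k$ is adapted to $\{x_{kM}\}_k$. Finally,
$$x_{(k+1)M}-x_{kM}=-\sum_{i,s}\theta_{kM+s}v_k^{i,s}.$$
By (R1) and Lemma 2.6, $x_{kM}$ converges strongly to some $x^*$. Since $v_n\to0$, the whole sequence converges to $x^*$. Since $u_k^{i,s}\to x^*$, the limit belongs to every $C_i$. ∎

**Remark 3.6.** If a closed convex set is symmetric about $z$, then (2.2) holds at $z$ with $m=0$ and $K=2$. The proof above therefore also works when some of the sets, instead of being of finite type, are symmetric about one and the same point $z\in\bigcap_iC_i$. A condition on the order of the projections is necessary even for three subspaces [22].

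For the proximal point algorithm, Lemma 2.5 applies directly.

**Theorem 3.7.** *Let $g$ be a function of finite type with a minimizer $z$. Let $\lambda_n>0$, $x_0\in H$ and $x_{n+1}=\operatorname{prox}_{\lambda_ng}x_n$. Then*
$$\|x_n-x_k\|^2\le(1+K)\Gamma_m\big(\|x_k-z\|^2-\|x_n-z\|^2\big),\qquad k\le n,\tag{3.5}$$
*where $m$ and $K$ are the constants of Lemma 2.4 for the epigraph of $g$. In particular, $\{x_n\}$ converges strongly. If $\sum\lambda_n=\infty$, its limit minimizes $g$.*

*Proof.* Put $v_k=x_k-x_{k+1}$, $G_l=g(x_l)-g(z)$ for $l\ge1$, and
$$e_k=\|x_k-z\|^2-\|x_{k+1}-z\|^2=\|v_k\|^2+2\langle v_k,x_{k+1}-z\rangle.$$
The sequence $\{G_l\}$ is nonincreasing, and
$$0\le\lambda_kG_{k+1}\le\langle v_k,x_{k+1}-z\rangle\le e_k/2.$$
The vector $(v_k,-\lambda_k)$ is normal to the epigraph at $(x_{k+1},g(x_{k+1}))$. For $l>k$ put
$$s_{kl}=\langle v_k,x_{k+1}-x_l\rangle-\lambda_k(G_{k+1}-G_l).$$
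Lemma 2.4, with base point $(z,g(z))$, gives vectors $\mu_k,y_l\in\mathbb R_+^m$ such that
$$|s_{kl}-\mu_k\cdot y_l|\le\tfrac12\mu_k\cdot y_l+\tfrac12Ke_k.$$
Moreover,
$$\|x_k-x_l\|^2-\|x_{k+1}-x_l\|^2-2s_{kl}=\|v_k\|^2+2\lambda_k(G_{k+1}-G_l)\in[0,e_k].$$
So every finite run of iterates is an $m$-chain with errors $(1+K)e_k$, and Lemma 2.5 gives (3.5). Since $\|x_n-z\|$ is nonincreasing, $\{x_n\}$ is Cauchy.

If $\sum\lambda_n=\infty$, then $\sum\lambda_kG_{k+1}<\infty$ forces $G_l\to0$. By lower semicontinuity, the limit minimizes $g$. ∎

By the exponential formula [10], inequality (3.5) passes to the semigroup generated by $-\partial g$. Hence, for $g$ as in Theorem 3.7, its trajectories also converge strongly.

Theorem 3.2 has the following special cases.

**Corollary 3.8.** *Let $C_1,\dots,C_r$ be of finite type, possibly with empty intersection. If $S=P_{C_r}\cdots P_{C_1}$ has a fixed point, then $S^nx$ converges strongly to a fixed point of $S$ for every $x\in H$.*

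*Proof.* Take $C=E=H$, $f=0$ and $\beta_n=0$. ∎

**Corollary 3.9.** *Let $R:H\to H_2$ be a nonzero bounded linear operator between Hilbert spaces, and let $C\subset H$ and $Q\subset H_2$ be of finite type. Suppose that $d(Rx,Q)$ attains its minimum over $C$, and let $0<\lambda<2/\|R\|^2$. Then, for every $x_0\in H$, the CQ iteration* [13]
$$x_{n+1}=P_C\big(x_n-\lambda R^*(Rx_n-P_QRx_n)\big)$$
*converges strongly to a minimizer. In particular, for $Q=\{b\}$ this holds for* (1.4), *and the limit is $R_C^\dagger(b)$ when $R$ is injective.*

*Proof.* The function $f(x)=\frac12d(Rx,Q)^2$ is of finite type by Remark 2.3. Its gradient $R^*(I-P_Q)R$ is $\|R\|^{-2}$-inverse-strongly monotone on $H$. Take $S=I$, $E=H$ and $\beta_n=0$. ∎

We finish with the two counterexamples. Both use the following observation. Let $C$ be a closed convex cone, let $A,A'$ be linear and $1$-inverse-strongly monotone, and put $T=P_C(I-A)$ and $T'=P_C(I-A')$. These mappings are nonexpansive and fix $0$, so induction gives
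$$\|T^nx-T'^nx\|\le n\|A-A'\|\,\|x\|.\tag{3.6}$$

**Theorem 3.10.** *There are a Hilbert–Schmidt operator $B$ on $\ell^2$, a vector $h\in\ell^2$ and an injective compact operator $R$ with $\|R\|\le1$ such that, for*
$$C=\{x:\|Bx\|\le\langle h,x\rangle\},\qquad b=0,\qquad\lambda=1,$$
*and some $x_0\in C$, the sequence* (1.4) *converges weakly but not strongly.*

*Proof.* Divide the coordinates of $\ell^2$ into consecutive blocks, numbered $j=11,12,\dots$. The coordinates in block $j$ are called $s_{j,1},\dots,s_{j,j^4},\xi_j$, in this order. Define
$$\langle h,x\rangle=\sum_j2^{-j}\xi_j,\qquad(Bx)_{j,i}=2^{-j}\big(\xi_j/j-j^3s_{j,i}\big),\quad1\le i\le j^4.$$
The matrix entries of $B$ are square summable. Let $c_j$ have $\xi_j=1$, $s_{j,i}=j^{-4}$ for all $i$, and all other coordinates zero. Then
$$Bc_j=0,\qquad\langle h,c_j\rangle=2^{-j},\qquad1\le\|c_j\|\le2.$$
Let $C_k$ be the cone of all points of $C$ whose first $k$ coordinates vanish.

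*Step 1.* We find $\delta_k\in(0,1)$ with $\sum\delta_k^2<\infty$ and
$$d(x,C_k)\le\delta_k\|x\|,\quad\forall x\in C_{k-1}.\tag{3.7}$$
Let $x\in C_{k-1}$ with $\|x\|=1$, and suppose that the $k$th coordinate lies in block $j$. Then $\|Bx\|\le\langle h,x\rangle\le2^{1-j}$. Obtain $x'$ from $x$ by setting the $k$th coordinate to zero. If $\tau\ge0$ and
$$\|Bx'\|-\langle h,x'\rangle\le2^{-j}\tau,$$
then $x'+2\tau c_{j+1}\in C_k$. Hence $d(x,C_k)\le\|x-x'\|+4\tau$.

*Case 1. The $k$th coordinate is $s_{j,i}$.* From $|(Bx)_{j,i}|\le2^{1-j}$ we get $|s_{j,i}|\le3j^{-3}$. In block $j$, the first $i-1$ entries of $Bx$ and the first $i$ entries of $Bx'$ equal $2^{-j}\xi_j/j$. The two vectors differ only in the entry $(j,i)$. Thus
$$\|Bx'\|-\|Bx\|\le\frac{2^{-j}}j\big(\sqrt i-\sqrt{i-1}\big)\le\frac{2^{-j}}{j\sqrt i}.$$
Since $\langle h,x'\rangle=\langle h,x\rangle$, we may take $\delta_k=3j^{-3}+4/(j\sqrt i)$.

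*Case 2. The $k$th coordinate is $\xi_j$.* All $j^4$ entries of $Bx$ in block $j$ equal $2^{-j}\xi_j/j$, so $|\xi_j|\le2/j$. Also $\|Bx'\|\le\|Bx\|$. We may take $\tau=2/j$ and $\delta_k=10/j$.

The sum of $\delta_k^2$ over block $j$ is $O(j^{-2}\log j)$. This completes Step 1.

*Step 2.* We choose $R=\operatorname{diag}(\sigma_1,\sigma_2,\dots)$ inductively, with $\{\sigma_k\}$ nonincreasing and $0<\sigma_k\le1/k$. Put
$$R_k=\operatorname{diag}(\sigma_1,\dots,\sigma_k,0,\dots),\quad T_k=P_C(I-R_k^2),\quad T=P_C(I-R^2),$$
and let $x_0=c_{11}$. By (iii), $T_k^nx_0$ converges weakly to a point $z_k\in C_k$, and $z_0=x_0$. Let $\varphi_k(x)=\|P_{C_k}x\|$. By (iv), this function is nonexpansive and weakly lower semicontinuous. For $y\in C_k$ we have $R_ky=0$, so (iv) gives $\langle T_kx,y\rangle\ge\langle x,y\rangle$. Consequently,
$$\|z_k\|\ge\varphi_k(T_k^nx_0),\quad\forall n.\tag{3.8}$$

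Set $\gamma_k=\frac12\prod_{i\le k}(1-\delta_i^2)^{1/2}$, so that $\inf_k\gamma_k>0$ and $\|z_0\|>\gamma_0$. Suppose that $\sigma_1,\dots,\sigma_{k-1}$ have been chosen and $\|z_{k-1}\|>\gamma_{k-1}$. By (3.7) and (iv), $\varphi_k(z_{k-1})>\gamma_k$. Hence there is $n_k\ge k$ with $\varphi_k(T_{k-1}^{n_k}x_0)>\gamma_k$. By (3.6), we can choose $\sigma_k>0$ so small that
$$\varphi_k(T_k^{n_k}x_0)>\gamma_k\quad\text{and}\quad\varphi_k(T^{n_k}x_0)>\gamma_k,$$
whatever values in $(0,\sigma_k]$ the later entries take.

The first inequality and (3.8) give $\|z_k\|>\gamma_k$, which continues the induction. The second gives $\|T^{n_k}x_0\|>\gamma_k$ for all $k$. Since $R$ is injective, $F(T)=\{0\}$. Thus $T^nx_0$ converges weakly to $0$, but not strongly. ∎

**Theorem 3.11.** *There are a closed half-space $C$ in a separable Hilbert space and a bounded linear $1$-inverse-strongly monotone mapping $A$, with $VI(C,A)=\{0\}$, such that*
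$$x_{n+1}=P_C(x_n-Ax_n)$$
*fails to converge strongly for some $x_0\in C$.*

*Proof.* Regard complex $\ell^2$ as a real Hilbert space, and put $\eta_k=10^{-k-1}$. Choose a unit vector $h$ with positive entries satisfying $h(k+1)=\eta_kh(k)/2$. Let $h^{(k)}$ be $h$ with its first $k$ entries replaced by zero. Then
$$0<\rho_k:=\|h^{(k)}\|\le\eta_kh(k),\qquad k\ge1.$$
Set $C=\{x:\langle h,x\rangle\ge0\}$.

Given angles $\pi/2\ge\sigma_1\ge\sigma_2\ge\dots>0$, let $U$ multiply the $j$th coordinate by $e^{2\mathrm i\sigma_j}$, and put $A=(I-U)/2$. Then $\langle Ax,x\rangle=\|Ax\|^2$. On the $j$th coordinate, $I-A$ is multiplication by $e^{\mathrm i\sigma_j}\cos\sigma_j$, and $A$ is multiplication by a number of modulus $\sin\sigma_j$. For $T=P_C(I-A)$ we have
$$Tx=x-Ax+\nu h,\qquad\|Tx\|^2=\|x\|^2-\|Ax\|^2-\nu^2,\tag{3.9}$$
where $\nu=d(x-Ax,C)\ge0$. In particular, $F(T)=C\cap\ker A=\{0\}$.

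Define $A_k$ and $T_k$ in the same way, with the angles after the $k$th replaced by zero. They also satisfy (3.9). The $T_k$-orbit of $h$ lies in the finite-dimensional space $\mathbb C^k\oplus\mathbb Rh^{(k)}$. By (iii), it converges strongly to a point $z_k\in C\cap\ker A_k$. This point is a nonnegative multiple of $h^{(k)}$, and $\|z_k\|\le1$. Note that $z_0=h$.

*Step 1.* Fix $\sigma_1,\dots,\sigma_{k-1}$ and let $\sigma_k=\sigma=2\pi/N$. We show that, for all large integers $N$, the points $w_n=T_k^nz_{k-1}$ satisfy
$$\lim_n\|w_n\|\ge\|z_{k-1}\|-5\eta_k.\tag{3.10}$$
The constants in $O(\sigma)$ below are independent of $n$ and $N$.

Write $w_{n+1}=w_n-A_kw_n+\nu_nh$. The part of $w_n$ after coordinate $k$ is $s_nh^{(k)}$, where $s_0\ge0$ and $s_{n+1}=s_n+\nu_n$. Since $\|w_n\|\le1$, we have $\sum\nu_n\le1/\rho_k$. By nonexpansiveness,
$$\|w_{n+1}-w_n\|\le\|w_1-w_0\|\le\|A_kz_{k-1}\|\le\sigma.$$
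Therefore $\nu_n\le\sigma/\rho_k$ and $\|A_kw_n\|\le2\sigma/\rho_k$. It follows that the first $k-1$ coordinates of $w_n$ are $O(\sigma)$. By (3.9),
$$\|w_n\|^2\ge\|z_{k-1}\|^2-5n\sigma^2/\rho_k^2.\tag{3.11}$$

Let $M=\lceil1/(\eta_k\rho_k)\rceil$. On one of the time intervals $[jN,(j+1)N)$, $0\le j<M$, the sum of the $\nu_n$ is at most $\eta_k$. Let $n^*$ be its first point and put $\omega=w_{n^*}(k)$. Then
$$\big|w_{n^*+l}(k)-e^{\mathrm il\sigma}(\cos\sigma)^l\omega\big|\le\eta_k,\qquad0\le l<N.$$
The numbers $e^{\mathrm il\sigma}$ run through the $N$th roots of unity, and $(\cos\sigma)^N\to1$ as $N\to\infty$. So, for large $N$, some $l$ satisfies
$$\operatorname{Re}w_{n^*+l}(k)\le\eta_k-|\omega|/2.$$
As $w_{n^*+l}\in C$, we obtain
$$0\le\langle h,w_{n^*+l}\rangle\le O(\sigma)+h(k)(\eta_k-|\omega|/2)+\rho_k.$$
Hence $|\omega|\le4\eta_k+O(\sigma)$.

Since $n^*\le MN$, inequality (3.11) gives $\|w_{n^*}\|^2\ge\|z_{k-1}\|^2-O(\sigma)$. For large $N$, therefore,
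$$s_{n^*}\rho_k\ge\|w_{n^*}\|-|\omega|-O(\sigma)\ge\|z_{k-1}\|-5\eta_k.$$
The sequence $\{s_n\}$ is nondecreasing, and (3.10) follows.

*Step 2.* We choose the angles inductively. Given $\sigma_1,\dots,\sigma_{k-1}$, take $n_k\ge k$ with $\|T_{k-1}^{n_k}h-z_{k-1}\|\le\eta_k$. Then choose $\sigma_k$ as in Step 1, no larger than the preceding angles, and with $n_k\sigma_k\le\eta_k$. By (3.6), both $T_k^{n_k}h$ and $T^{n_k}h$ lie within $2\eta_k$ of $z_{k-1}$. Nonexpansiveness of $T_k$ and (3.10) give
$$\|z_k\|\ge\|z_{k-1}\|-7\eta_k.$$
Since $\sum\eta_k=1/90$, we conclude that $\|T^{n_k}h\|\ge1/2$ for every $k$. By (iii), $T^nh$ converges weakly to $0$, so it does not converge strongly. ∎

**Remark 3.12.** The convex set in Theorem 3.10 is defined by the two polynomial inequalities
$$\|Bx\|^2-\langle h,x\rangle^2\le0,\qquad-\langle h,x\rangle\le0.$$
Thus convexity of the defining polynomials cannot be replaced by convexity of the set. In Theorem 3.11, every hypothesis of Theorem 3.2 holds except that $A$ is not a gradient. In both examples the anchored scheme (1.3), with parameters as in [27], converges strongly.

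Our positive results give no rate of convergence, and they do not identify the limit when there are several solutions. For data of finite type satisfying (a)–(c), an anchor still serves to select the minimum-norm solution, but strong convergence holds without it.

## References

1. J.-B. Baillon, Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$, *J. Funct. Anal.*, **28** (1978), 369-376.
2. J.-B. Baillon, R. E. Bruck and S. Reich, On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces, *Houston J. Math.*, **4** (1978), 1-9.
3. H. H. Bauschke and J. M. Borwein, On the convergence of von Neumann's alternating projection algorithm for two sets, *Set-Valued Anal.*, **1** (1993), 185-212.
4. H. H. Bauschke and J. M. Borwein, On projection algorithms for solving convex feasibility problems, *SIAM Rev.*, **38** (1996), 367-426.
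5. H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
6. H. H. Bauschke and T. T. Tung, A family of alternating projection examples whose Cesàro means fail to converge strongly, arXiv:2611.14829, 2026.
7. H. H. Bauschke and T. T. Tung, FISTA converges only weakly, arXiv:2612.10287, 2026.
8. J. M. Borwein, G. Li and L. Yao, Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets, *SIAM J. Optim.*, **24** (2014), 498-527.
9. J. M. Borwein, B. Sims and M. K. Tam, Norm convergence of realistic projection and reflection methods, *Optimization*, **64** (2015), 161-178.
10. H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.
11. T. C. Brown, An interesting combinatorial method in the theory of locally finite semigroups, *Pacific J. Math.*, **36** (1971), 285-289.
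12. R. E. Bruck, Asymptotic convergence of nonlinear contraction semigroups in Hilbert space, *J. Funct. Anal.*, **18** (1975), 15-26.
13. C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, *Inverse Problems*, **18** (2002), 441-453.
14. P. L. Combettes, The geometry of monotone operator splitting methods, *Acta Numer.*, **33** (2024), 487-632.
15. B. Eicke, Iteration methods for convexly constrained ill-posed problems in Hilbert space, *Numer. Funct. Anal. Optim.*, **13** (1992), 413-429.
16. L. G. Gubin, B. T. Polyak and E. V. Raik, The method of projections for finding the common point of convex sets, *USSR Comput. Math. Math. Phys.*, **7**(6) (1967), 1-24.
17. O. Güler, On the convergence of the proximal point algorithm for convex minimization, *SIAM J. Control Optim.*, **29** (1991), 403-419.
18. I. Halperin, The product of projection operators, *Acta Sci. Math. (Szeged)*, **23** (1962), 96-99.
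19. H. S. Hundal, An alternating projection that does not converge in norm, *Nonlinear Anal.*, **57** (2004), 35-61.
20. H. Iiduka and W. Takahashi, Strong convergence theorems for nonexpansive mappings and inverse-strongly monotone mappings, *Nonlinear Anal.*, **61** (2005), 341-350.
21. B. Kirchheim, E. Kopecká and S. Müller, Do projections stay close together?, *J. Math. Anal. Appl.*, **350** (2009), 859-871.
22. E. Kopecká and V. Müller, A product of three projections, *Studia Math.*, **223** (2014), 175-186.
23. J. von Neumann, On rings of operators. Reduction theory, *Ann. of Math.*, **50** (1949), 401-485.
24. M. Sakai, Strong convergence of infinite products of orthogonal projections in Hilbert space, *Appl. Anal.*, **59** (1995), 109-120.
25. W. Takahashi and M. Toyoda, Weak convergence theorems for nonexpansive mappings and monotone mappings, *J. Optim. Theory Appl.*, **118** (2003), 417-428.
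26. M. Yannakakis, Expressing combinatorial optimization problems by linear programs, *J. Comput. System Sci.*, **43** (1991), 441-466.
27. Y. Yao, Y.-C. Liou and C.-P. Chen, Algorithms construction for nonexpansive mappings and inverse-strongly monotone mappings, *Taiwanese J. Math.*, **15** (2011), 1979-1998.
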